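\documentclass{llncs}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\regular}{\mbox{\sc Regular}\xspace}
\newcommand{\CFG}{\mbox{\sc Grammar}\xspace}
\newcommand{\Sum}{\mbox{\sc Sum}\xspace}
\newcommand{\Nest}{\mbox{\sc Nest}\xspace}
\newcommand{\Runs}{\mathit{Runs}}
\newcommand{\Nec}{\mathit{Nec}}
\newcommand{\opn}{\mathit{open}}
\newcommand{\cls}{\mathit{close}}
\newcommand{\calF}{\mathcal{F}}

\begin{document}

\title{One-Counter Grammar Constraints:\\
Subquadratic Propagation Down a Branch\\
and a Dichotomy for Pushdown Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask how much of a stack a \CFG constraint can use and still be propagated
well below quadratic time. For every fixed nondeterministic one-counter
language, we maintain domain consistency on $n$ variables down a whole branch of
the search tree in expected time $O(n^{3/2}\log^4 n)$. Decompositions cannot
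match this: for one such language, every CNF on which unit propagation enforces
domain consistency has size $\Omega(n^2/\log^6 n)$. We then prove a decidable
dichotomy. Each pushdown automaton generates a family of constraints, obtained
by encoding its runs and adding \regular constraints. Either all members of the
family are one-counter languages, or detecting disentailment for one fixed
member is at least as hard as detecting four-term arithmetic progressions among
the integers up to $n$, for which the best known bound is $O(n^{1.9202})$.
\end{abstract}

\section{Introduction}

Rostering rules often involve a running balance, such as the number of rest days
owed to an employee. A finite automaton cannot store an unbounded balance, so
the \regular constraint of Pesant~\cite{pesant} needs a state for each of its
values. The \CFG constraint of Sellmann~\cite{sellmann} and Quimper and
Walsh~\cite{qw06} offers a whole stack, at a cubic cost down a branch of the
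search tree~\cite{ks08,qw07}. Katsirelos, Maneth, Narodytska and
Walsh~\cite{kmnw} asked which classes between these two are cheaper to
propagate. They proved that determinism does not help, that linear grammars take
quadratic time, and that fixed-growth grammars take linear time. In the last
class, the length of a string dictates which positions are paired. Another
classical restriction is to replace the stack with a counter.
Greibach~\cite{greibach} showed that such languages can be recognized in
quadratic time. Unfolding the counter into states likewise gives a propagator
that takes quadratic time down a branch. We know of no better bound for this
task.

In this paper we break the quadratic bound and determine which pushdown automata
benefit. Our first contribution is a randomized propagator for any fixed
one-counter language. It is always correct, and it maintains domain consistency
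down a branch in expected time $O(n^{3/2}\log^4 n)$, whatever the branching
order. The exponent is tied to a basic problem: any improvement for all
one-counter languages is equivalent to an improvement for maintaining a sumset
under deletions. Our second contribution is an unconditional, nearly quadratic
lower bound on CNF decompositions for one such language. In contrast, the
standard propagators for \regular and \CFG are matched by
decompositions~\cite{qw07}.

Our third contribution is a dichotomy for all pushdown automata. We consider the
constraints that can be placed on the runs of an automaton with the help of
\regular constraints. If the runs form a one-counter language, then all these
constraints have the above propagator, and a single call takes $O(n\log^2 n)$
time. Otherwise, a single call for one of them solves both the four-term
arithmetic progression problem and triangle detection. This hardness is shown by
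reductions, and it concerns the family of an automaton rather than each language
in the family.

\section{Background}

Let $L$ be a language over an alphabet $T$, and let $X_1,\ldots,X_n$ be
variables with domains $D(X_i)\subseteq T$. A \emph{solution} of the \CFG
constraint for $L$ is a string $a_1\cdots a_n\in L$ with $a_i\in D(X_i)$ for all
$i$. The constraint is \emph{disentailed} if it has no solution. A value $a$ of
$X_i$ is \emph{supported} if some solution has $a_i=a$. Enforcing \emph{domain
consistency} means finding all unsupported values. Throughout, $L$ is fixed and
costs are measured in $n$.

\emph{Down a branch}, values are removed one at a time. Initially and after each
removal, the propagator must report the values that have become unsupported,
before it sees the next removal. We count the total time. Removals may depend on
earlier reports, but the solver does not inspect the propagator's random bits or
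running time.

Following~\cite{bknw}, a \emph{CNF decomposition} is a formula over Boolean
variables $[X_i=a]$ and any number of auxiliary variables. Domains are presented
by setting $[X_i=a]$ false if $a\notin D(X_i)$, and true if $D(X_i)=\{a\}$.
Whenever there is a solution, unit propagation must reach no conflict and must
leave $[X_i=a]$ false exactly for the unsupported values. The \emph{size} is the
number of occurrences of literals.

A \emph{one-counter automaton} is a nondeterministic finite automaton with a
nonnegative counter. Each transition reads one letter and adds $-1$, $0$ or $1$
to the counter. It is either a \emph{zero transition}, which applies only when
the counter is $0$ and cannot decrement it, or a \emph{positive transition},
which applies only when the counter is positive. An accepting run goes from the
initial state to a final state, and starts and ends with counter $0$. The
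languages so accepted are the \emph{one-counter languages}. Arithmetic
expressions with one kind of bracket are an example.

We write $[r]=\{0,\ldots,r-1\}$. The \emph{sumset} of $A,B\subseteq[r]$ is
$A+B=\{i+j\mid i\in A,\,j\in B\}$. The \emph{convolution} of $(a_i)_{i\in[r]}$
and $(b_j)_{j\in[r]}$ is the sequence $c_k=\sum_{i+j=k}a_ib_j$. We work on a
word RAM, where convolution of $O(\log r)$-bit integers takes $O(r\log r)$ time
by the fast Fourier transform.

\section{One-Counter Languages}

In this section we construct the incremental propagator. We first express all
supports by a circuit of convolutions, and then show how to maintain each
convolution as its inputs disappear.

Fix a one-counter automaton. For each position $i$ and transition $\tau$, take
an indeterminate $\xi_{i,\tau}$, and let
\[
F=\sum_{\tau_1\cdots\tau_n\ \text{an accepting run}}
\xi_{1,\tau_1}\cdots\xi_{n,\tau_n}.
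\]
Set $\xi_{i,\tau}=1$ if $\tau$ reads a letter of $D(X_i)$, and $\xi_{i,\tau}=0$
otherwise. Then $a\in D(X_i)$ is supported iff
$\partial F/\partial\xi_{i,\tau}>0$ for some $\tau$ that reads $a$.

A \emph{convolution circuit} builds nodes from indeterminates and the constants
$0$ and $1$. Its gates are binary additions and convolutions. A convolution gate
of \emph{width} $r$ takes two lists of $r$ nodes and produces $2r-1$ nodes.
There is no subtraction. We may assume that $n$ is a power of two, by appending
variables fixed to a new letter that changes neither state nor counter.

The next lemma combines two known techniques. One is to use convolution far from
a boundary and recursion near it. This is familiar from counting lattice paths,
and Ahmad et al.~\cite{ahmad} use it for stencil computations. The other is the
differentiation method of Baur and Strassen~\cite{bs}.

\begin{lemma}\label{l:circuit}
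One can construct in $O(n\log n)$ time a convolution circuit that computes all
$\partial F/\partial\xi_{i,\tau}$. It has $O(n\log n)$ additions and, for each
$s=1,2,4,\ldots,n$, it has $O(n/s)$ convolution gates of width $O(s)$.
\end{lemma}
\begin{proof}
Consider the intervals of positions obtained by repeated halving. For an
interval $I$ of length $s$, states $p,p'$ and $|d|\le s$, let $P_I(p,p',d)$ be
the sum of the monomials of all sequences of positive transitions over $I$ that
lead from $p$ to $p'$ with total increment $d$. For $s=1$ this is a sum of
indeterminates. If $I$ has halves $I_1,I_2$, then $P_I(p,p',\cdot)$ is the sum
over $p''$ of the convolutions of $P_{I_1}(p,p'',\cdot)$ and
$P_{I_2}(p'',p',\cdot)$.

Next we define a subcircuit $\mathit{Advance}(I,v)$. Its input has a node
$v(p,c)$ for each state $p$ and each $c\in[3s]$. Its output at $(p',c')$ is the
sum, over all $(p,c)$ and all runs over $I$ from $(p,c)$ to $(p',c')$, of
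$v(p,c)$ times the monomial of the run. We treat two ranges of $c$ separately
and add the results.
\begin{itemize}
\item If $c\ge s$, the counter is positive before each of the $s$ steps. The
runs are then exactly the sequences counted by $P_I$. This range takes one
convolution of width $O(s)$ per pair of states.
\item If $c<s$ and $s=1$, we apply the zero transitions directly. If $c<s$ and
$s>1$, we call $\mathit{Advance}$ on $I_1$. The result vanishes at counters
$3s/2$ and above, so it is a valid input to $\mathit{Advance}$ on $I_2$.
\end{itemize}
We call $\mathit{Advance}$ on all $n$ positions, with $v$ the indicator of the
initial configuration. Adding the outputs at the accepting configurations gives
$F$. Each interval is visited once, so the circuit for $F$ obeys the stated
bounds.

Finally, we go through the gates in reverse order and compute the derivative
$\bar g$ of $F$ with respect to each node $g$. The output node has derivative
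$1$. By the chain rule, any other $\bar g$ is a sum with one term for each use
of $g$. A use in an addition with result $c$ contributes $\bar c$. A use as
$a_i$ in a convolution $c$ of $a$ and $b$ contributes $\sum_j\bar c_{i+j}b_j$.
These terms, for all $i$, are entries of one convolution of $\bar c$ with the
reversal of $b$. The uses as $b_j$ are symmetric. So each gate of width $r$ adds
two gates of width $O(r)$ and $O(r)$ additions, and each addition adds $O(1)$
additions.
\qed
\end{proof}

As there is no subtraction, we only need to know which nodes are positive. An
addition then becomes a disjunction and a convolution becomes a sumset. Each of
the $O(\log n)$ values of $s$ costs $O(n\log n)$ time, which gives the bound for
a single call.

\begin{proposition}\label{p:call}
For a fixed one-counter language, domain consistency can be enforced in
$O(n\log^2 n)$ time.
\end{proposition}

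The same circuit handles transitions with polynomially bounded integer weights.
Evaluated in the $(\min,+)$ semiring, it gives the cheapest run through each
value. Alman and Vassilevska Williams~\cite{avw} compute $(\min,+)$-convolutions
of such integers in $O(r^{2-\varepsilon})$ time for some small $\varepsilon>0$,
so a weighted call takes $O(n^{2-\varepsilon})$ time.

Proposition~\ref{p:call} alone gains nothing down a branch, where there may be
$\Theta(n)$ calls. We therefore need to maintain sumsets. The next lemma watches
one support per value, as AC-6 does~\cite{ac6}. It finds supports by random
sampling, as in Seidel's algorithm for witnesses of matrix
products~\cite{seidel}, and refreshes convolutions periodically, as do Reif and
Tate~\cite{rt}. The key point is that, under deletions, each sample can supply a
support for a given sum only once.

\begin{lemma}\label{l:sumset}
Let elements be deleted one at a time from $A,B\subseteq[r]$, where $r\ge2$.
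There is a randomized algorithm that reports after each deletion exactly the
elements that have left $A+B$. Its expected total time is $O(r^{3/2}\log^4 r)$,
even if the deletions depend on earlier reports.
\end{lemma}
\begin{proof}
Let $W_k=\{i\in A\mid k-i\in B\}$ be the current set of \emph{witnesses} of $k$.
A deletion removes at most one element from each $W_k$.

At the start we choose \emph{samples} $R\subseteq[r]$. One sample is $[r]$
itself. For each $j=1,\ldots,\lceil\log_2r\rceil+1$ we draw
$\lceil16\log_2r\rceil$ further samples, which contain each element
independently with probability $2^{-j}$. There are $\lambda=O(\log^2r)$ samples.
A sample \emph{isolates} $W$ if $|W\cap R|=1$. For a fixed nonempty
$W\subseteq[r]$, take $j$ with $1/4<|W|2^{-j}\le1/2$. A sample for this $j$
isolates $W$ with probability at least $|W|2^{-j}(1-|W|2^{-j})\ge1/8$. Hence no
sample isolates $W$ with probability at most $(7/8)^{16\log_2r}\le r^{-3}$.

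We divide the deletions into phases of $\lceil\sqrt r\rceil$. At the start of a
phase we compute, for all $k$ and all samples $R$, the numbers
\begin{equation}\label{e:sketch}
|W_k\cap R|\qquad\text{and}\qquad\sum_{i\in W_k\cap R}i .
\end{equation}
This takes $2\lambda$ convolutions per phase, or $O(r^{3/2}\log^3r)$ time in
all.

A \emph{search} for $k$ first scans the deletions of the current phase and lists
the witnesses that $k$ has lost in it. Using recorded deletion times, this takes
constant time per deletion. Subtracting these witnesses gives the current values
of~(\ref{e:sketch}) for $k$ and all $R$, in $O(\lambda\sqrt r)$ time. If
$|W_k|=0$, we report $k$ and discard it. Otherwise, if some $R$ isolates $W_k$,
the second number in~(\ref{e:sketch}) is a witness, and we say that $R$
\emph{supplies} it. If no sample isolates $W_k$, we find a witness by brute
force in $O(r)$ time. The witness $i$ is then \emph{watched}: we move $k$ to
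doubly linked lists attached to $i\in A$ and to $k-i\in B$. We search for each
$k$ at the start, and afterwards only when its watched witness is lost. The
reports are therefore correct. We output each report in sorted order.

Suppose that $R$ supplies $i$ for $k$. Then $W_k\cap R=\{i\}$. By the next
search for $k$, the witness $i$ is lost, and $W_k\cap R$ stays empty from then
on. So $R$ supplies at most one witness for $k$. Apart from brute force
searches, there are thus at most $\lambda+1$ searches for each $k$. Their total
cost is $O(r\cdot\lambda\cdot\lambda\sqrt r)=O(r^{3/2}\log^4r)$.

The reports are determined by the deletions. By induction, the whole sequence of
deletions is therefore independent of the samples. It produces $O(r^2)$ sets
$W_k$, counted over all $k$ and all times. Each causes a brute force search with
probability at most $r^{-3}$, so these searches take expected time $O(1)$.
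\qed
\end{proof}

\begin{theorem}\label{t:branch}
For every fixed one-counter language there is a randomized propagator that never
errs and maintains domain consistency down a branch in expected time
$O(n^{3/2}\log^4n)$.
\end{theorem}
\begin{proof}
We maintain which nodes of the circuit of Lemma~\ref{l:circuit} are positive.
Removing a value sets some inputs to zero. The circuit is monotone, so each node
drops to zero at most once. We keep the dropped nodes in a queue and pass each
one to the gates that use it. An addition drops when both its arguments have
dropped. For each convolution gate we run Lemma~\ref{l:sumset} on the indices of
the positive nodes in its two lists. A value $a$ of $X_i$ is reported when
$\partial F/\partial\xi_{i,\tau}$ has dropped for every $\tau$ that reads $a$.

All reports are determined by the removals, so the deletions seen by each gate
are independent of all samples. The expected time is
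\[
O(n\log n)+\sum_{s=1,2,4,\ldots,n}O\!\left(\frac ns\,s^{3/2}\log^4n\right)
=O(n^{3/2}\log^4n).
\]
\qed
\end{proof}

\section{The \Sum Constraint}

We now show that a single language captures the cost of Theorem~\ref{t:branch},
and that it has no small decomposition. Let \Sum consist of the strings of the
form
\[
\$_0\;a^i\,\#_1\,e^*\;\$_1\;a^j\,\#_2\,e^*\;\$_2\;d^{\,k}\,\#_3\,e^*\;\$_3
\qquad\text{with } i+j=k .
\]
This language is one-counter, linear and deterministic.

Our reductions fix the positions of the separators $\$_t$ by singleton domains,
and fill the space between them with zones. A \emph{zone} of length $Z$ has a
left letter $l$, a right letter $l'$, a mark $\#$ and an \emph{allowed set}
$S\subseteq[Z]$. Its $Z$ variables are numbered from $0$. Each has $l$ and $l'$
in its domain, and variable $t$ also has $\#$ iff $t\in S$. The form of the
strings forces the zone to read $l^t\,\#\,(l')^{Z-1-t}$ for some $t\in S$. We
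then say that it \emph{selects} $t$. For \Sum the three zones have letters
$(a,e)$, $(a,e)$ and $(d,e)$. If the first two allow $A$ and $B$ and the third
allows everything, then the mark at variable $k$ of the third zone is supported
iff $k\in A+B$.

\begin{proposition}\label{p:equiv}
For each $c>1$, the following are equivalent, with all times in expectation.
(1) Domain consistency for every fixed one-counter language can be maintained
down a branch in $O(n^c)$ time. (2) This holds for \Sum. (3) Sumsets of subsets
of $[r]$ can be maintained under deletions in $O(r^c)$ total time.
\end{proposition}
\begin{proof}
Clearly (1) implies (2). Zones of length $2r$ show that (2) implies (3). Given
(3), the proof of Theorem~\ref{t:branch} yields the bound
$O(n\log n)+\sum_sO((n/s)s^c)=O(n^c)$.
\qed
\end{proof}

These statements also imply an $O(r^c)$ algorithm for the $(\min,\max)$-convolution
$\min_{i+j=k}\max(f_i,g_j)$ of two sequences of length $r$. Start with
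$A=B=[r]$ and delete the indices in decreasing order of their entries in $f$ and
$g$. The answer for $k$ is the entry whose deletion removes $k$ from $A+B$.
Kosaraju's exponent $3/2$ for this offline problem~\cite{kosaraju} was lowered
only recently, to $3/2-\varepsilon$ for some
$\varepsilon>0$~\cite[Theorem~5.2]{hamming}.

We turn to decompositions. Grinchuk and Sergeev~\cite{gs} proved that monotone
circuits for sumsets need $\Omega(n^2/\log^6n)$ gates. Their method uses dense
circulant matrices without large all-one submatrices, together with known bounds
for Boolean sums~\cite{mehlhorn}. The translation from decompositions to
monotone circuits~\cite{bknw} loses a polynomial factor, since unit propagation
has no fixed order. We therefore adapt the argument to unit propagation itself.

\begin{theorem}\label{t:cnf}
Every CNF decomposition of the \CFG constraint for \Sum on $n$ variables has
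size $\Omega(n^2/\log^6n)$.
\end{theorem}
\begin{proof}
Let $N=\lfloor(n-4)/9\rfloor$, $t=\lceil3\log_2(2N)\rceil$ and $s=t^3$. We claim
that, for large $N$, there is a set $B\subseteq[N]$ with $|B|\ge N/4$ such that
\begin{equation}\label{e:thin}
K-I\not\subseteq B\quad\text{for all }I\subseteq[N],\ K\subseteq[2N]
\text{ with }|I|=|K|=s .
\end{equation}
Given such $I$ and $K$, take any $I'\subseteq I$ of size $t$. We can greedily
choose $K'\subseteq K$ of size $t$ with $|K'-I'|=t^2$, because each chosen $k$
excludes only the at most $t^2$ elements of $k+I'-I'$. There are at most
$(2N)^{2t}\le2^{2t^2/3}$ such pairs $(I',K')$. A uniformly random $B$ contains
$K'-I'$ with probability at most $2^{-t^2}$. So both~(\ref{e:thin}) and
$|B|\ge N/4$ hold with probability tending to $1$.

The first two zones have length $3N$, and the third takes the remaining
variables. For $J\subseteq[N]$, let the first zone allow
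$([N]\setminus J)\cup\{2N\}$, the second $B$, and the third everything. The
element $2N$ ensures that there is always a solution. For $i\in[N]$, let $x_i$
be the literal saying that variable $i$ of the first zone is not the mark. For
$k\in[2N]$, let $y_k$ be the corresponding literal of the third zone, and put
$N_k=\{i\in[N]\mid k-i\in B\}$. The domains are presented by the literals $x_i$,
$i\in J$, and by other literals that do not depend on $J$. Unit propagation
derives $y_k$ iff $N_k\subseteq J$.

We describe unit propagation by rules with two premises. Literals are atoms. For
each clause $l_1\vee\cdots\vee l_w$ we add new atoms $U_0,\ldots,U_w$ and
$V_1,\ldots,V_{w+1}$, and for $1\le j\le w$ the rules
\[
U_j\leftarrow U_{j-1},\neg l_j\qquad\quad
V_j\leftarrow V_{j+1},\neg l_j\qquad\quad
l_j\leftarrow U_{j-1},V_{j+1}.
\]
The \emph{facts} are the atoms $U_0$ and $V_{w+1}$ and the presented literals
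that do not depend on $J$. An atom \emph{follows from} $J$ if the rules derive
it from the facts and the $x_i$ with $i\in J$. The literals that follow from $J$
are exactly those set by unit propagation. The number of rules is three times
the size of the formula.

For an atom $z$ that follows from $[N]$, define
\[
\Nec(z)=\{i\in[N]\mid z\text{ does not follow from }[N]\setminus\{i\}\}.
\]
Facts have $\Nec=\emptyset$, while $\Nec(x_i)\subseteq\{i\}$ and
$\Nec(y_k)=N_k$. For a rule $z\leftarrow z',z''$ on such atoms we have
$\Nec(z)\subseteq\Nec(z')\cup\Nec(z'')$. If $z$ follows from $J$, then
$\Nec(z)\subseteq J$. Call $z$ \emph{big} if $|\Nec(z)|\ge s$, and \emph{small}
otherwise.

For each $k$ with $|N_k|\ge s$, fix an acyclic derivation of $y_k$ from $N_k$
with one rule per derived atom. Let $i\in N_k$. Starting at $y_k$, repeatedly
move to a premise whose set $\Nec$ contains $i$. The walk starts at a big atom
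and ends at a small one. So $i\in\Nec(z')$ for a small premise $z'$ of some big
atom. Each big atom accounts in this way for fewer than $2s$ elements $i$. The
derivation therefore has at least $|N_k|/(2s)$ big atoms.

A big atom $z$ in this derivation satisfies $\Nec(z)\subseteq N_k$, that is,
$k-\Nec(z)\subseteq B$. By~(\ref{e:thin}), it occurs for fewer than $s$ values
of $k$. Since $\sum_k|N_k|=N|B|$, the number of big atoms is at least
\[
\frac{N|B|-2Ns}{2s^2}=\Omega(N^2/\log^6N).
\]
Each of them is the head of a different rule.
\qed
\end{proof}

Unfolding the counter and decomposing the resulting automaton as in~\cite{qw07}
gives size $O(n^2)$, so the bound is tight up to logarithmic factors. As \Sum is
linear, CNF decompositions also cannot improve on the exponent $2$ obtained for
linear grammars in~\cite{kmnw}.

\section{Two Nested Counters}

In this section we show that a second counter, nested inside the first, makes
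even a single call hard. Consider strings of the form
\begin{equation}\label{e:shape}
\$_0\;\{a_1,a_2\}^*\,\#_1\,b^*\;\$_1\;e^*\,\#_2\,b^*\;
\$_2\;\{c_1,c_2\}^*\,\#_3\,d^*\;\$_3\;d^*\,\#_4\,e^*\;\$_4 .
\end{equation}
The \emph{$a$-weight} of such a string is the sum of the indices of its letters
$a_t$, and the \emph{$c$-weight} is defined likewise. The string belongs to
\Nest iff its $a$-weight is its number of $d$'s and its $c$-weight is its number
of $b$'s. This is a variant of $\{a^ib^jc^jd^i\}$. A deterministic pushdown
automaton accepts it by first only pushing and then only popping, so it is
deterministic and linear.

\begin{theorem}\label{t:nest}
Each of the following problems reduces in $O(n)$ time to one disentailment test
for \Nest on $n$ variables.
\begin{enumerate}
\item Given $S_0,\ldots,S_3\subseteq[N]$, is there an arithmetic progression
$x_0,x_1,x_2,x_3$ with $x_i\in S_i$ for all $i$? Here $n=4N+5$.
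\item Does a given graph on $N$ vertices have a triangle? Here $n=8N^2+5$.
\end{enumerate}
\end{theorem}
\begin{proof}
The idea is that the position at which we switch from one counter to the other
affects both counters.

(1) Take four zones of length $N$ with letters $(a_2,b)$, $(e,b)$, $(c_2,d)$ and
$(d,e)$. Choose the allowed sets so that the zones select $x_1$, $x_3$,
$N-1-x_2$ and $x_0$ respectively, with $x_i\in S_i$. The $a$-weight is $2x_1$
and there are $x_2+x_0$ letters $d$. The $c$-weight is $2(N-1)-2x_2$ and there
are $2(N-1)-x_1-x_3$ letters $b$. So the string is in \Nest iff $x_0+x_2=2x_1$
and $x_1+x_3=2x_2$.

(2) We address pairs of vertices with two different strides, as in Indyk's
reduction from matrix multiplication to Hamming distances (see~\cite{gu}). Let
the vertex set be $[N]$ and put $Z=N^2$.
\begin{itemize}
\item After $\$_0$ come $Z$ variables fixed to $a_1$, and then a zone of length
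$Z$ with letters $(a_1,b)$. At every variable of this zone whose number is $N-1$
modulo $N$, we replace $a_1$ with $a_2$. The zone selects $t=iN+k$, where $ik$
is an edge. This gives $a$-weight $Z+t+i$ and $Z-1-t$ letters $b$.
\item The second zone has length $2Z$ and letters $(e,b)$. It contributes $\rho$
letters $b$, where $\rho$ may be any multiple of $N$ in $[2Z]$.
\item After $\$_2$ come $Z$ variables fixed to $c_1$, and then a zone of length
$Z$ with letters $(c_1,d)$. It selects $Z-1-t'$, where $t'=jN+k'$ and $jk'$ is
an edge. This gives $c$-weight $2Z-1-t'$ and $t'$ letters $d$.
\item The fourth zone has length $2Z$ and letters $(d,e)$. It selects
$\rho'=Z+(i'-j')N+i'$, where $i'j'$ is an edge. This number lies in $[2Z]$ and
determines $i'$ and $j'$.
\end{itemize}
The condition on the $c$-weight reads $\rho=Z+t-t'$. It can be met iff $k=k'$.
The condition on the $a$-weight then reads $\rho'=Z+(i-j)N+i$. It can be met iff
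$ij$ is an edge. Hence there is a solution iff there is a triangle.
\qed
\end{proof}

The usual progression problem asks for a nonconstant four-term progression in
one set $S\subseteq[N]$. It reduces to $O(\log N)$ instances of problem~1, by
trying each bit in which $x_0$ and $x_1$ may differ. The best known algorithm,
due to Bringmann and Gorbachev~\cite{bg}, takes $O(N^{1.9202})$ time. An
$O(n^{1.9})$ disentailment test for \Nest would improve it. A test in
$n^{1+o(1)}$ time would also detect triangles in $N^{2+o(1)}$ time, which is a
long-standing open problem.

\section{Pushdown Automata}

We now show that the two nested counters of \Nest are the only obstacle to
applying Theorem~\ref{t:branch} to the runs of a pushdown automaton.

A \emph{pushdown automaton} $M$ has finitely many states, an initial state, some
final states and a finite set $\Delta$ of transitions between states. A
transition pushes a given symbol, pops a given symbol (which must be on top), or
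leaves the stack alone. Let $\Runs(M)\subseteq\Delta^*$ be the set of sequences
that lead from the initial state with an empty stack to a final state with an
empty stack. We write stacks from bottom to top. Input letters enter through the
following definition.

\begin{definition}
The \emph{family} $\calF(M)$ consists of the languages
$g(h^{-1}(\Runs(M))\cap R)$, where $h$ is a morphism, $R$ is a regular language,
and $g$ is a morphism that maps letters to letters.
\end{definition}

In modelling terms, $h$ lets each value stand for a fixed, possibly empty,
sequence of transitions, $R$ adds a \regular constraint, and $g$ merges values.
Three operations of this kind preserve regular languages. They also preserve
one-counter languages, as we now check. The automaton guesses a preimage under
$g$ of each letter and runs an automaton for $R$ in its state. For $h^{-1}$, it
must simulate up to $b$ steps per letter, for a constant $b\ge1$. It stores a
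counter value $c$ as $\lfloor c/b\rfloor$, keeping $c\bmod b$ in its state. If
the stored value is zero, it knows $c$. Otherwise all $b$ steps start with a
positive counter. In both cases the stored value changes by at most one.

The proof of the dichotomy builds on the classical description of regular
languages with boundedly many words of each length~\cite{ps}, applied here to
stacks. The use of two nested iterations to rule out a single counter goes back
to Boasson~\cite{boasson}.

\begin{theorem}\label{t:dich}
Let $M$ be a pushdown automaton.
\begin{enumerate}
\item If $\Runs(M)$ is a one-counter language, then so is every member of
$\calF(M)$. For each fixed member, domain consistency takes $O(n\log^2n)$ time
per call and expected time $O(n^{3/2}\log^4n)$ down a branch. Otherwise
$\calF(M)$ contains \Nest.
\item If $\Runs(M)$ is regular, then every member of $\calF(M)$ has a CNF
decomposition of size $O(n)$. Otherwise $\calF(M)$ contains \Sum, whose CNF
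decompositions have size $\Omega(n^2/\log^6n)$.
\end{enumerate}
Both conditions on $\Runs(M)$ are decidable.
\end{theorem}
\begin{proof}
We describe the stacks of $M$ by paths in a finite graph. Two cycles of this
graph either act as independent counters or continue the same periodic word.

\emph{The graph.} A sequence of transitions is \emph{balanced} if it can be
executed from the empty stack and ends with the empty stack. It can then be
executed on top of any stack, which it leaves unchanged. The nodes are the pairs
$(p,q)$ of states with a balanced sequence from $p$ to $q$. The \emph{roots} are
the nodes with $p$ initial and $q$ final. There is an edge from $(p,q)$ to
$(p',q')$ labelled with a stack symbol $Z$ if there are balanced sequences
$w,w'$, a transition $\tau$ that pushes $Z$ and a transition $\tau'$ that pops
$Z$, such that $w\tau$ leads from $p$ to $p'$ and $\tau'w'$ leads from $q'$ to
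$q$. Fix one such pair $(w\tau,\tau'w')$ for each edge, and keep only the nodes
reachable from a root. The graph can be computed by emptiness tests for
context-free languages. If it is empty then so is $\Runs(M)$ and the theorem is
trivial. So let it have $m\ge1$ nodes.

For a path $\pi$, let $\opn(\pi)$ concatenate the first components of its edges
in order, and let $\cls(\pi)$ concatenate the second components in reverse
order. Then $\opn(\pi)$ appends the label of $\pi$ to any stack. The sequence
$\cls(\pi)$ can be executed iff the stack ends with that label, and it removes
the label. Hence, if $\pi$ and $\pi'$ lead from the same root to the same node,
and $z$ is a balanced sequence for that node, then
\begin{equation}\label{e:match}
\opn(\pi)\,z\,\cls(\pi')\in\Runs(M)\iff\pi\text{ and }\pi'
\text{ have the same label.}
\end{equation}
Every stack that occurs in an accepting run labels a path from a root. To see
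this, assign to each of its cells the states just after the cell is pushed and
just before it is popped. These pairs are the successive nodes of the path after
the root.

A \emph{twist} consists of a closed path $\kappa$ at a node $P$, a path $\pi$
from $P$ to a node $Q$, and a closed path $\mu$ at $Q$, whose labels
$\alpha,\sigma,\beta$ satisfy $|\alpha|=|\beta|>0$ and
$\alpha\sigma\neq\sigma\beta$.

\emph{Suppose that there is a twist.} We claim that the words
$\alpha^i\sigma\beta^j$ are distinct for distinct pairs $(i,j)$. If two are
equal, then comparing lengths and cancelling gives
$\alpha^k\sigma=\sigma\beta^k$ for some $k\ge1$. Iterating this identity shows
that $\sigma$ is a prefix of $\alpha\alpha\cdots$. So $\alpha\sigma$ and
$\alpha^k\sigma=\sigma\beta^k$ are also prefixes of $\alpha\alpha\cdots$. Thus
$\alpha\sigma$ and $\sigma\beta$ are prefixes of equal length, and they
coincide. This is a contradiction.

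Take a path $\pi_0$ from a root to $P$ and a balanced sequence $z$ for $Q$. Let
$x,u,y,v$ be the values of $\opn$ on $\pi_0,\kappa,\pi,\mu$, and let
$\bar x,\bar u,\bar y,\bar v$ be the values of $\cls$. By the claim
and~(\ref{e:match}),
\begin{equation}\label{e:two}
x\,u^i\,y\,v^j\,z\,\bar v^{\,j'}\bar y\,\bar u^{\,i'}\bar x\in\Runs(M)
\iff i=i'\text{ and }j=j'.
\end{equation}
Let $R$ be the language~(\ref{e:shape}), and define $h$ by
\begin{gather*}
\$_0\mapsto x,\quad a_t\mapsto u^t,\quad\#_1\mapsto y,\quad b\mapsto v,\quad
\$_2\mapsto z,\\
c_t\mapsto\bar v^{\,t},\quad\#_3\mapsto\bar y,\quad d\mapsto\bar u,\quad
\$_4\mapsto\bar x,
\end{gather*}
with all other letters erased. Then $\Nest=h^{-1}(\Runs(M))\cap R$.

Moreover, $\Runs(M)$ is not a one-counter language. Otherwise, for all
$i,j\in[N]$, fix an accepting run of the one-counter automaton on the word
in~(\ref{e:two}) with $i'=i$ and $j'=j$. By~(\ref{e:two}), the $N^2$
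configurations reached after the prefixes $xu^iyv^j$ are distinct. But only
$O(N)$ configurations can be reached in $O(N)$ steps.

\emph{Suppose that there is no twist.} Let $\ell=m!$. Call a stack
$\gamma_1\cdots\gamma_H$ \emph{tame} if $\gamma_i=\gamma_{i+\ell}$ whenever
$m<i\le H-m-\ell$. We claim that every path from a root has a tame label. We may
assume that its length $H$ exceeds $2m$. Some node $P$ repeats among its first
$m+1$ nodes, and some node $Q$ repeats among its last $m+1$ nodes. Both lie on
closed paths of length at most $m$, and hence on closed paths of length $\ell$.
Let these have labels $\alpha$ and $\beta$. The part of the path from $P$ to $Q$
has a label $\sigma$ that covers positions $m+1$ to $H-m$. As there is no twist,
$\alpha\sigma=\sigma\beta$. So $\sigma$ is a prefix of $\alpha\alpha\cdots$,
which proves the claim.

A tame stack can be stored in a counter $c$ and a word $\eta$ of length at most
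$2m+\ell$, kept in the state. If $H\le2m+\ell$, then $\eta$ is the stack and
$c=0$. Otherwise $\eta$ consists of the first $m$ and the last $m+\ell$ symbols,
and $c=H-2m-\ell$. The $c$ omitted symbols are determined by
$\gamma_i=\gamma_{i+\ell}$. Pushes and pops act on the end of $\eta$, with two
adjustments.
\begin{itemize}
\item If a push makes $\eta$ too long, we check that
$\eta_{m+1}=\eta_{m+\ell+1}$, delete $\eta_{m+1}$ and increment $c$. The check
fails exactly when the new stack is not tame, and we then reject.
\item After a pop with $c>0$, we insert a copy of $\eta_{m+\ell}$ just after
position $m$ and decrement $c$.
\end{itemize}
All stacks of accepting runs are tame. So this one-counter automaton, which also
tracks the state of $M$ and accepts in a final state with $\eta$ empty, accepts
exactly $\Runs(M)$. By the closure properties above, all members of $\calF(M)$
are one-counter languages. Proposition~\ref{p:call} and Theorem~\ref{t:branch}
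complete part~1.

\emph{Part 2.} If the graph is acyclic, then the stacks of accepting runs are
bounded. So $\Runs(M)$ and all members of $\calF(M)$ are regular, and they have
decompositions of size $O(n)$~\cite{qw07}. Otherwise, take a nonempty closed
path and a path from a root to it. By~(\ref{e:match}) there are words with
$xu^iz\bar u^{\,k}\bar x\in\Runs(M)$ iff $i=k$. So $\Runs(M)$ is not regular. We
obtain \Sum by mapping $\$_0,a,\$_2,d,\$_3$ to $x,u,z,\bar u,\bar x$, erasing
the other letters, and letting $R$ enforce the form of the strings.
Theorem~\ref{t:cnf} gives the bound.

\emph{Decidability.} We have shown that $\Runs(M)$ is regular iff the graph is
acyclic. We have also shown that the absence of a twist makes all labels of
paths from roots tame, that tameness makes $\Runs(M)$ one-counter, and that this
excludes a twist. The three conditions are therefore equivalent. The second is
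an inclusion between two computable regular languages.
\qed
\end{proof}

The theorem applies directly to the simple grammars built in the proof of
Theorem~1 of~\cite{kmnw}. For a grammar $G$ in Greibach form, that proof forms
$G'$ by giving each production a terminal of its own. So $L(G')$ is the set of
leftmost derivations of $G$, and $L(G)$ is a letter-to-letter image of it.

\begin{corollary}
For a grammar $G$ in Greibach form, it is decidable whether $L(G')$ is a
one-counter language. If it is, Theorem~\ref{t:branch} applies to $L(G')$ and
$L(G)$. If it is not, and in particular whenever $L(G)$ is not, then
$\Nest=h^{-1}(L(G'))\cap R$ for some morphism $h$ and regular language $R$.
\end{corollary}
\begin{proof}
Let $M$ push the start symbol by a transition $\tau_0$ that enters its only
final state. For each production $A\to aB_1\cdots B_k$, add a loop at that state
which pops $A$ and pushes $B_k,\ldots,B_1$, using transitions and intermediate
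states of its own. Let $\varphi$ map the first transition of each loop to its
production and erase all other transitions. Let $R_0$ be the regular set of
transition sequences that lead from the initial to the final state when the
stack is ignored. Then $\Runs(M)=\varphi^{-1}(L(G'))\cap R_0$.

Conversely, $L(G')\in\calF(M)$. Map each production to its loop, and map a
marked copy of it to $\tau_0$ followed by that loop. Require exactly the first
letter to be marked, and then remove the mark. So $L(G')$ is a one-counter
language iff $\Runs(M)$ is. Now apply Theorem~\ref{t:dich}. Its proof obtains
\Nest from $\Runs(M)$ without $g$, and composing with $\varphi$ gives the stated
form.
\qed
\end{proof}

A family that contains \Nest may also contain easy languages. The fixed-growth
grammars of~\cite{kmnw} illustrate this. Their linear propagator relies on
knowing in advance which positions are paired, and that knowledge is lost once
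some values can stand for no transition at all.

\section{Conclusions}

A \CFG constraint for a fixed one-counter language can be propagated down a
branch in expected time $O(n^{3/2}\log^4n)$, although its CNF decompositions may
need nearly quadratic size. Among the families generated by pushdown automata,
no other family has such propagators unless four-term progressions can be
detected in expected time $N^{3/2+o(1)}$. Two questions remain open. One is
whether sumsets can be maintained under online deletions with an exponent below
$3/2$. The other is how to classify individual languages rather than families.

\end{document}
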